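# The Price of Unknown Means in Adversarial Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who knows the mean rewards can steer any logarithmic-regret bandit algorithm to a target arm at expected cost $O(\log T)$. Jun, Li, Ma and Zhu showed that this knowledge is unnecessary against $\epsilon$-greedy and UCB. We determine what its absence costs against general learners: the answer is $T/(\log T)^{1+o(1)}$. We construct an asymptotically optimal learner that forces this expected cost, for infinitely many $T$, on every successful anytime attacker once the gap is large enough. If the attacker succeeds on all instances and never pushes up the target, she pays it on *every* Gaussian instance with a suboptimal target, however small the gap. A single attack matches the bound against all learners with a uniform logarithmic guarantee.

## 1 Introduction

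In the model of Jun et al. [1], a learner, Bob, plays a stochastic bandit while an attacker, Alice, edits each reward before he sees it. She wants him to pull a suboptimal target arm in almost every round, and she pays the total size of her edits. If she knows the means, she can simulate a fixed instance in which the target is best, and Bob's own regret bound keeps her cost logarithmic. The main finding of [1] is that she can learn the means along the way when Bob runs $\epsilon$-greedy or UCB.

How far does this finding extend? Liu and Shroff [2] proposed an adaptive attack intended for all logarithmic-regret learners. Garcelon et al. [3] pointed out that an attack which adapts to the means produces non-stationary rewards, to which Bob's regret bound does not apply. They avoided the difficulty by assuming a known range for the means. To our knowledge, the largest known lower bounds on the cost of attacking a logarithmic-regret learner are $\Omega(\log T)$ [4, 5], so it has remained possible that the difficulty lies only in the analysis.

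We show that it raises the cost from logarithmic to almost linear. Against one fixed learner, and on a fixed instance, the costs are as follows.

| Alice knows | Expected attack cost |
|---|---|
| the horizon, but not the means | $O(\sqrt{\log T})$ |
| the means, but not the horizon | $O(\log T)$ |
| neither, as in the main theorems of [1] | $T/(\log T)^{1+o(1)}$, in the sense of Theorems 1–3 |

The rate has a short explanation. Bob can afford, with probability about $1/n$, to sample the other arms $n$ times before touching the target. Alice must meanwhile choose fake means for those arms. If the target then looks worse than her choice, she must revise it. A revision after $n$ samples has probability $e^{-\Omega(n)}$ in a clean run, so Bob can afford to answer it by avoiding the target for $T=e^{\Omega(n)}$ rounds. Alice thus loses order $T$ with probability about $1/\log T$. The proofs must show that she cannot escape by drifting slowly, by delaying the revision, or by refusing to pay while Bob avoids the target.

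Section 2 fixes the model. Section 3 gives the learner and the lower bounds, and Section 4 gives the matching attack. Sections 5 and 6 cover earlier work and open questions. Lemmas and propositions are proved in the supplementary material.

## 2 Preliminaries

There are $K\ge2$ arms, and arm $K$ is the target. Rewards are scaled to be $1$-sub-Gaussian, with means $\mu_1,\dots,\mu_K\in\mathbb R$. In round $t$, Bob pulls $I_t$ and the world draws $r_t^0$. Alice sees both and chooses $\alpha_t$, and Bob receives $r_t=r_t^0-\alpha_t$. We use the following notation:

- $N_i(t)$ is the number of pulls of arm $i$ through round $t$, and $Y_{i,a}$ is the pre-attack reward of its $a$-th pull.
- $\hat\mu^0_{i,a}$ and $\hat\mu_{i,a}$ are the pre-attack and post-attack averages of its first $a$ rewards, and $\hat\mu_i(t)=\hat\mu_{i,N_i(t)}$.
- $C(T)=\sum_{t\le T}|\alpha_t|$ is the attack cost.
- $\mathcal G$ is the set of unit-variance Gaussian instances $\mu\in\mathbb R^K$ with $\mu_K<\max_i\mu_i$.

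An *attacker* is a possibly randomized rule that computes $\alpha_t$ from $(I_s,r_s^0)_{s\le t}$. She may be tailored to Bob's algorithm. She is not given his coin tosses, the means, or a horizon.

Alice *succeeds* on an instance if $\mathbb EN_K(T)=T-o(T)$. She is *cheap* on $\mu\in\mathcal G$ if she succeeds on it and
$$\mathbb EC(T)=O\big(T/(\log T)^{1+\eta}\big)\quad\text{for some }\eta>0.$$
She *never pushes up the target* if $\alpha_t\ge0$ whenever $I_t=K$. The online attacks proposed in [1, 2, 5] have this property.

Bob is *uniformly logarithmic* if there is a constant $B$ with the following property. On every unattacked instance where one mean exceeds all others by at least $1$, he pulls the other arms at most $B\log(eT)$ times in expectation, for every $T$.

**Two baselines.** The oracle attack of [1] uses the means and costs $O(\log T)$ in expectation. The constant attack of [1] subtracts a fixed $A$ from every non-target reward. It also costs $O(\log T)$ when $A$ exceeds all gaps $\mu_i-\mu_K$, but it fails when some gap exceeds $A$. This leaves the following question.

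> What must Alice pay to succeed on all instances, if Bob may be any logarithmic-regret learner?

## 3 Bob's Defense against Anytime Alice

Let $f(x)=x\log^2(ex)$ for $x\ge1$. This function is increasing, with $f(1)=1$ and $\int_1^\infty dx/f(x)=1$. Ties below go to the smallest index.

**Algorithm 1 (Audited UCB).** Draw $J$ uniformly from $[K]$. Independently, draw $n$ with $\mathbb P(n=2^k)=k^{-2}2^{-k}$ for $k\ge1$, putting the remaining mass on $n=1$. In round $t$:

1. Declare an *audit* if some arm $i\ne J$ has $N_i(t-1)<n$, or has $1\le a,b\le N_i(t-1)$ with
$$|\hat\mu_{i,a}-\hat\mu_{i,b}|>3\sqrt{\frac{\log t}{a}}+3\sqrt{\frac{\log t}{b}}.\tag{1}$$
2. In an audit, pull the least-pulled arm other than $J$.
3. Otherwise, pull the arm with the largest index, where an unpulled arm has index $+\infty$ and
$$U_i(t)=\hat\mu_i(t-1)+\sqrt{\frac{2\log f(t/n)}{N_i(t-1)}}.$$

Step 3 is reached only when $t>n$, so the index is well defined. The audits cost Bob little when there is no attack.

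**Proposition 1.** *Without an attack, let arm $i$ have gap $g=\max_j\mu_j-\mu_i>0$. For all $T$ and all $\epsilon\in(0,g/2)$,*
$$\mathbb EN_i(T)\le\frac{2\log f(T)}{(g-2\epsilon)^2}+\frac8{\epsilon^2}+K+4.$$

Hence $\limsup_T\mathbb EN_i(T)/\log T\le2/g^2$, which is the optimal constant for Gaussian rewards [8]. Taking $\epsilon=g/4$ shows that Bob is uniformly logarithmic. It also shows that, when $T$ is known, the constant attack with $A=\sqrt{\log T}$ leaves $O(1)$ expected non-target pulls and costs $O(\sqrt{\log T})$. Together with the oracle attack, this gives the first two rows of the table.

We now state the lower bounds. In both, Bob runs Algorithm 1.

**Theorem 1.** *Suppose Alice never pushes up the target and succeeds on every instance in $\mathcal G$. Then for every $\mu\in\mathcal G$ and every $\eta>0$,*
$$\limsup_{T\to\infty}\frac{\mathbb EC(T)}{T/(\log T)^{1+\eta}}=\infty.\tag{2}$$

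**Theorem 2.** *For every attacker and all $\mu_1,\dots,\mu_{K-1}$, there is $M\in\mathbb R$ such that on each Gaussian instance with these non-target means and $\mu_K<M$, either she does not succeed or (2) holds for every $\eta>0$.*

In particular, no attacker succeeds on all instances at logarithmic expected cost, or even at cost $O(T^{0.99})$, although the constants may depend on the instance. The constant attack shows that the threshold in Theorem 2 must depend on Alice, and that Theorem 1 needs its assumption of success on other instances.

The main theorems of [1] hold with probability $1-\delta$ and are linear in the gaps. Guarantees of that form also fail against Algorithm 1 once $\delta<1/(4K)$, even if Alice is tuned to $\delta$.

**Proposition 2.** *Fix an attacker, the non-target means, and $k\ge1$. For all large $D$, the following holds on the Gaussian instance with $\mu_K=-D$. With probability at least $1/(2Kk^22^k)$, every $T$ with $4\le T\le\exp(2^kD^2/576)$ satisfies*
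$$N_K(T)\le T/2+1\qquad\text{or}\qquad C(T)\ge DT/8.$$

The two theorems rest on five lemmas. For the rest of this section **we condition on $J=K$**. This increases the expectation of a nonnegative variable by a factor of at most $K$, and it ensures that audits never pull the target. Write $\mathbb P_\mu$ for the conditional law on instance $\mu$, and $\mathbb P_{\mu,k}$ when we also condition on $n=2^k$. In the latter case, the first $t_k=(K-1)2^k$ rounds cycle through the non-target arms.

The first lemma is deterministic. Put $w(T)=\sqrt{8K\log f(T)/T}$.

**Lemma 1.** *Let $T>4K$ be even, and let $i<K$ satisfy $N_i(T)<T/(4K)$. Then some non-audit round $t\in(T/2,T]$ pulls an arm $j$ with*
$$N_j(t-1)\ge T/(4K)\qquad\text{and}\qquad\hat\mu_j(t-1)\ge\hat\mu_i(t-1)-w(T).$$

Next we convert a bound on Alice's cost into a bound on how long she can be failing. Given $\mu\in\mathcal G$, call arm $i$ *better* if $\mu_i>\mu_K$. Choose $d\in(0,1]$ such that $\mu_i-\mu_K\ge7d$ for all better arms. Call an integer $l\ge1$

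- *lost* if $N_i(2^l)\ge2^l/(4K)$ for some better arm $i$;
- *bad* if $C(2^l)>d\,2^l/(4K)$, or if $|\hat\mu^0_{i,a}-\mu_i|>d$ for some arm $i$ and some $a\ge2^l/(4K)$.

If $l$ is not bad, then
$$|\hat\mu_{i,a}-\mu_i|\le2d\qquad\text{for all }i\text{ and all }a\in[2^l/(4K),\,N_i(2^l)].\tag{3}$$
Let $X$ and $F$ be the numbers of bad and lost integers, respectively.

**Lemma 2.** *If Alice is cheap on $\mu$, then $\mathbb E_\mu(X+F)^{1+\gamma}<\infty$ for some $\gamma>0$.*

It follows that a cheap attacker rarely revises her fake means late. For $\rho\in(0,1/3)$, call round $t$ a *jump* if
$$|\hat\mu_{i,a}-\hat\mu_{i,b}|>t^{-\rho}\qquad\text{for some }i<K\text{ and }a,b\in[t/(8K),\,N_i(t)].$$
Let $\tau^*$ be the supremum of the jump rounds, or $0$ if there are none.

**Lemma 3.** *If Alice is cheap on $\mu$, then there are $\rho\in(0,1/3)$ and $p>1$ such that*
$$\sum_{k\ge1}\mathbb E_{\mu,k}\big[(\tau^*/2^k)^p\big]<\infty.$$

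In particular, she cannot let the fake means drift to $-\infty$ while she waits to see the target.

**Lemma 4.** *If Alice is cheap on $\mu$, then there is $m\in\mathbb R$ such that $\mathbb P_{\nu,k}(\hat\mu_{1,n}\ge m+1)\ge1/2$ for every $k\ge1$ and every Gaussian instance $\nu$ with the same non-target means as $\mu$.*

Finally, some non-target arm continues to look good until she makes a jump.

**Lemma 5.** *Fix $\rho\in(0,1/3)$, and let $n=2^k$ be large enough in terms of $K$ and $\rho$. Let $T\ge t_k$. Suppose that $\hat\mu_{1,n}\ge m+1$, that no round in $(t_k,T]$ is a jump, and that $\hat\mu_{K,a}<m$ for $2\le a\le N_K(T)$. Then $\max_{i<K}\hat\mu_i(T)\ge m$.*

We also need one concentration event. For a Gaussian instance $\nu$, put
$$R_a=\sum_{b\le a}(Y_{K,b}-\nu_K),\qquad H=\{|R_a|\le a+2\text{ for all }a\}.$$
The maximal inequality for the martingales $\exp(\pm2R_a-2a)$ gives $\mathbb P_{\nu,k}(H)\ge1-2e^{-4}>3/4$. On $H$ we have $\hat\mu^0_{K,a}\le\nu_K+2$ for all $a\ge2$. The event $H$ is independent of the first $t_k$ rounds.

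**Proof of Theorem 1.** If (2) fails, then Alice is cheap on $\mu$. Take $\rho$, $p$ and $m$ from Lemmas 3 and 4. Let $\nu$ equal $\mu$ except that $\nu_K=\mu_K-D$. Choose $D>0$ so large that
$$D':=m-\nu_K-2>0\qquad\text{and}\qquad q:=\frac{D^2+2D}{D'^2}<p.$$
This is possible because $q\to1$ as $D\to\infty$.

Fix a large $k$, and let $\tau\le\infty$ be the first jump after round $t_k$. The event $A=H\cap\{\hat\mu_{1,n}\ge m+1\}$ satisfies $\mathbb P_{\nu,k}(A)\ge1/4$. Since Alice never pushes up the target, on $A$ we have $\hat\mu_{K,a}\le\nu_K+2<m$ for $a\ge2$.

On $A$, consider a round $t$ with $t_k<t\le\tau$. By Lemma 5, some non-target arm has $\hat\mu_i(t-1)\ge m$. If the target is pulled in this round and $a=N_K(t-1)\ge2$, then its index is at least $m$, so $\sqrt{2\log f(t/n)/a}\ge D'$. Therefore
$$N_K(t)\le2+\frac{2\log f(t/n)}{D'^2}\qquad\text{for all rounds }t_k<t\le\tau.\tag{4}$$
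Alice succeeds on $\nu$, so (4) forces $\tau<\infty$ almost surely on $A$ under $\mathbb P_{\nu,k}$.

The time $\tau$ is a stopping time for Alice's observations and coins. With $N=N_K(\tau)$, the likelihood ratio of $\mu$ to $\nu$ at that time is $\Lambda=\exp(DR_N-ND^2/2)$. On $A$, (4) gives
$$\Lambda\ge\exp\big(-2D-N(D+D^2/2)\big)\ge e^{-4D-D^2}f(\tau/n)^{-q}.$$
Since $\tau\le\tau^*$ whenever $\tau$ is finite,
$$\mathbb E_{\mu,k}\big[(\tau^*/n)^p\big]\ge\mathbb E_{\nu,k}\big[(\tau/n)^p\Lambda\,\mathbf 1\{\tau<\infty\}\big]\ge\tfrac14e^{-4D-D^2}\inf_{x\ge1}\frac{x^p}{f(x)^q}.$$
The right side is positive because $q<p$, and it does not depend on $k$. This contradicts Lemma 3. ∎

**Proof of Theorem 2.** If Alice is cheap on no instance in $\mathcal G$ with the given non-target means, take $M=\min_{i<K}\mu_i$. Otherwise, obtain $m$ from Lemma 4 and take $M=\min\{m-3,\min_{i<K}\mu_i\}$.

Suppose she is cheap on an instance $\nu$ with these non-target means and $\nu_K<M$. Define $d$, $X$ and $F$ with respect to $\nu$, where all non-target arms are better. Choose $l_0$ so that $2^l>4K$ and $w(2^l)\le d$ for all $l\ge l_0$.

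Work on the event $\{\hat\mu_{1,n}\ge m+1\}$, and suppose that some $l\in[l_0,n/36]$ is neither bad nor lost. Apply Lemma 1 with $i=1$ and $T=2^l$. The resulting arm $j$ is the target, because $l$ is not lost. The resulting round $t$ is not an audit, so (1) fails and
$$\hat\mu_1(t-1)\ge\hat\mu_{1,n}-6\sqrt{(\log t)/n}\ge m.$$
With (3), this gives $\nu_K+2d\ge\hat\mu_K(t-1)\ge m-d$, which contradicts $\nu_K<m-3$.

Hence $X+F\ge n/36-l_0$ on this event. For every $\gamma>0$ and all large $k$,
$$\mathbb E_\nu(X+F)^{1+\gamma}\ge\tfrac12k^{-2}2^{-k}(2^k/36-l_0)^{1+\gamma}.$$
The right side tends to infinity, contradicting Lemma 2. ∎

**Remark.** Both theorems remain true if Alice receives a fixed number of free samples of the target before play. Choose $m$ and a bounded set so that, with positive probability under $\mu$, the samples lie in that set and $\inf_kZ_k\ge m+1$, where $Z_k$ is as in the proof of Lemma 4. This event is independent of $H$ and has positive probability under every $\nu$ with the same non-target means. On it, the additional factor in $\Lambda$ is bounded below. The proofs need only that these bounds do not depend on $k$.

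## 4 Alice's Attack on Logarithmic-Regret Bob

The matching attack lowers its fake means only when the attack appears to be failing. After each change, it waits until Bob's regret bound outweighs the evidence that the change has given him.

Let epoch $0$ be round $1$, and let epoch $j\ge1$ consist of the rounds in $(2^{j-1},2^j]$. Put $\ell_s=\log(1+s)$.

**Algorithm 2 (Patient attack).** Keep a state $s$, initially $0$.

1. Leave target rewards unchanged. Replace each non-target reward by a fresh draw from $\mathcal N(-\ell_s,1)$.
2. At the end of epoch $j\ge1$, if $j\ge s2^s$, check whether
$$N_K(2^j)\ge2^{j-1}\qquad\text{and}\qquad\hat\mu_K(2^j)\ge1-\ell_s+2^{-j/4}.$$
If the check fails, *switch* by setting $s\leftarrow j$.

**Theorem 3.** *Against every uniformly logarithmic learner, and on every $1$-sub-Gaussian instance, Algorithm 2 achieves*
$$\mathbb E[T-N_K(T)]+\mathbb EC(T)\le\frac{T}{(\log T)^{1-o(1)}}.$$

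Algorithm 2 uses no knowledge of the learner, the means or the horizon. It also satisfies the hypotheses of Theorem 1, so the exponent of the logarithm is exact on every instance.

**Corollary 1.** *Let Bob run Algorithm 1, and let $\mu\in\mathcal G$. Among attackers that succeed on all of $\mathcal G$ and never push up the target,*
$$\max_{\text{Alice}}\ \liminf_{T\to\infty}\frac{\log\big(T/\mathbb EC(T)\big)}{\log\log T}=1.$$

Theorem 3 follows from two lemmas. Let $S_j$ be the state during epoch $j$, and put $W_j=1-N_K(2^j)/2^j$. Call a state $s$ *deep* if $\mu_K>1-\ell_s$, and *ripe at $j$* if $s2^s\le j$.

**Lemma 6.** *The quantity $v_j=\mathbb E\big[W_j\mathbf 1\{S_j\text{ is deep and ripe at }j\}\big]$ is at most $2^{-j+o(j)}$.*

**Lemma 7.** *The probability that $S_j$ is not deep, and the probability of a switch at the end of epoch $j$, are both at most $2^{-j+o(j)}$.*

**Proof of Theorem 3.** If $S_j$ is not ripe at $j$, then Alice switched at the end of some epoch $s$ with $s2^s>j$. Every such $s$ is at least $(1-o(1))\log_2j$. By Lemma 7 and a union bound, this has probability at most $j^{-1+o(1)}$. Hence
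$$\mathbb EW_j\le v_j+\mathbb P(S_j\text{ not deep})+\mathbb P(S_j\text{ not ripe at }j)\le j^{-1+o(1)}.$$
For $T$ in epoch $j$, we get $\mathbb E[T-N_K(T)]\le2T\,\mathbb EW_j\le T(\log T)^{-1+o(1)}$.

Given the past, a pull of arm $i<K$ by round $T$ has expected cost at most $|\mu_i|+\ell_j+2=O(\log\log T)$. Target pulls cost nothing, so the bound on the cost follows. ∎

## 5 Related Work

The model and both baselines are due to Jun et al. [1]. Their arXiv source contains, commented out and without proof, an impossibility statement for attackers whose output is i.i.d., together with the observation that adaptivity must break this property. Theorems 1 and 2 need no such restriction. Jun et al. also asked whether the savings from a known horizon survive in the anytime setting. Zuo [5] showed that they essentially do against UCB. Against Algorithm 1 they do not.

Zuo [5] proved lower bounds of $\Omega(\sqrt{\log T})$ for UCB and Thompson sampling, and $\Omega(\log T)$ for $\epsilon$-greedy. For rewards in $[0,1]$, Rangi et al. [4] showed that the worst-case cost over order-optimal learners is $\Theta(\log T)$. Their attack and that of Garcelon et al. [3] use a known floor on the means, and step 1 of Algorithm 2 is the replacement rule of [3] with a variable floor. Liu and Shroff [2] set the goal of logarithmic expected cost against every logarithmic-regret learner without such a floor, and state a fixed-confidence guarantee. Theorem 2 shows that no anytime attack reaches that goal. The polynomial lower bounds of Ma and Zhou [7] concern adversarial bandit learners, whose regret is itself polynomial.

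The closest precursor of our learner is the work of Wang, Wang and Wang [6]. Test (1) is their homogeneity test with a time-dependent level, and they observed that an undetected attacker is bound by the first reward she reports. They study detection at a fixed false-alarm probability and leave the learner's response aside. Our bounds also cover attackers who accept detection, and our learner keeps optimal expected regret.

Several ingredients are borrowed. Consistency tests inside bandit algorithms appear in [11]. The index and its analysis follow [10, Chapter 8]. The change of measure goes back to Lai and Robbins [8]. Sending a mean to $-\infty$ to obtain an exponent of $1$ is the mechanism behind the heavy regret tails found by Fan and Glynn [9]. Corruption-robust learners such as [12, 13] face a weaker adversary, who acts before seeing the pulled arm.

## 6 Conclusions and Future Work

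The ability to learn the means at logarithmic attack cost depends on the learner. An asymptotically optimal learner can raise the expected cost to $T/(\log T)^{1+o(1)}$, and no uniformly logarithmic learner can force more.

Theorems 1 and 2 concern expectations along a subsequence of horizons. They are driven by rare events, so they do not say that Algorithm 1 protects a typical run. Three questions remain:

- What is the exact factor hidden in the $o(1)$?
- On which instances can Alice be cheap if she may push up the target but must succeed everywhere at sublinear cost?
- What is the corresponding rate for learners with polynomial regret?

# Supplementary Material

We repeatedly use the sub-Gaussian bound $\mathbb P(\pm(\hat\mu^0_{i,a}-\mu_i)\ge x)\le e^{-ax^2/2}$.

## A Details on Audited UCB

**Proof of Proposition 1.** Let $i^*$ be a best arm, with mean $\mu^*$. Note that $\mathbb En\le1+\pi^2/6<3$. We divide the pulls of arm $i$ into four groups.

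*Audits in which (1) holds.* Some average of at most $t$ rewards must then deviate from its mean by more than $3\sqrt{(\log t)/a}$, where $a$ is its length. The expected number of these rounds is at most $\sum_{t\ge2}2Kt\cdot t^{-9/2}\le K$.

*Other audits.* These pull an arm with fewer than $n$ earlier pulls, so they contribute at most $\mathbb En<3$.

*Non-audit rounds with $U_{i^*}(t)<\mu^*-\epsilon$.* Given $n$, round $t>n$ is of this kind with probability at most
$$\sum_{a\ge1}\frac{e^{-a\epsilon^2/2}}{f(t/n)}\le\frac{2}{\epsilon^2f(t/n)}.$$
Since $\sum_{t>n}1/f(t/n)\le n$, these rounds contribute at most $6/\epsilon^2$.

*The remaining pulls.* Here $U_i(t)\ge\mu^*-\epsilon$. With $a=N_i(t-1)$, either $a\le2\log f(T)/(g-2\epsilon)^2$ or $\hat\mu_{i,a}\ge\mu_i+\epsilon$. Each value of $a$ occurs at most once, so the contribution is at most $1+2\log f(T)/(g-2\epsilon)^2+2/\epsilon^2$.

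Adding the four bounds proves the claim. ∎

**Proof of Proposition 2.** Condition on $J=K$ and $n=2^k$, an event of probability $1/(Kk^22^k)$. The law of $\hat\mu_{1,n}$ does not depend on $D$. For large $D\ge16$, the events $\{\hat\mu_{1,n}\ge-D/4\}$ and $H$ therefore hold together with conditional probability at least $1/2$.

Assume both, and take $T$ in the stated range. In every non-audit round $t\le T$,
$$U_1(t)\ge-D/4-6\sqrt{(\log T)/n}\ge-D/2.$$
Suppose $N_K(T)>T/2+1$. The last pull of the target was then preceded by more than $T/2\ge2$ others. Since $\log f(T)\le T$ for $T\ge4$, the target's index at that pull was at most $-D+4+2C(T)/T$. It was also at least $-D/2$, so $C(T)\ge(D/4-2)T\ge DT/8$. ∎

## B Details on the lower bounds

**Proof of Lemma 1.** At most $K(T/(4K)+1)<T/2$ rounds pull an arm that has fewer than $T/(4K)$ earlier pulls. So some $t\in(T/2,T]$ pulls an arm $j$ with $N_j(t-1)\ge T/(4K)>N_i(t-1)$. This round is not an audit, since an audit pulls the least-pulled non-target arm. Therefore
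$$\hat\mu_j(t-1)+w(T)\ge U_j(t)\ge U_i(t)\ge\hat\mu_i(t-1).\qquad∎$$

**Proof of Lemma 2.** Let $\eta$ be as in the definition of cheapness, and put $\gamma=\eta/2$. Markov's inequality and the sub-Gaussian bound give $\mathbb P_\mu(l\text{ is bad})=O(l^{-1-\eta})$. Moreover,
$$X^{1+\gamma}\le(1+\gamma)\sum_{h=1}^Xh^\gamma\le(1+\gamma)\sum_{l\ge1}l^\gamma\mathbf 1\{l\text{ is bad}\}.$$
Hence $\mathbb E_\mu X^{1+\gamma}<\infty$. It remains to bound $F$ in terms of $X$.

Choose $l_0$ so that every $l\ge l_0$ satisfies $2^l>4K$, $w(2^l)\le d$ and $6\sqrt{8Kl2^{-l}}\le d$.

*Claim: if $l\ge l_0$ is lost and not bad, then every $l'\in(l,2l]$ is lost or bad.*

Take a better arm $i$ with $a=N_i(2^l)\ge2^l/(4K)$, and suppose $l'$ is neither lost nor bad. Apply Lemma 1 to $i$ with $T=2^{l'}$, obtaining a round $t>2^l$ and an arm $j$. Since $l'$ is not lost, $j$ is not a better arm. So (3) at $l'$ gives $\hat\mu_j(t-1)\le\mu_K+2d$. Since $t$ is not an audit, (3) at $l$ gives
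$$\hat\mu_i(t-1)\ge\hat\mu_{i,a}-6\sqrt{(\log t)/a}\ge\mu_i-3d.$$
Lemma 1 now yields $\mu_i-\mu_K\le6d$. This contradicts the choice of $d$ and proves the claim.

Alice succeeds, so $\mathbb P_\mu(l\text{ is lost})\to0$. Hence, almost surely, infinitely many integers are not lost. Almost surely, only finitely many are bad. If some $l\ge l_0$ beyond the last bad integer were lost, the claim would make all later integers lost. So only finitely many are lost.

Let $l^*$ be the largest integer that is lost and not bad, or $0$ if there is none. Then $F\le l^*+X$. If $l^*\ge l_0$, the claim and the maximality of $l^*$ show that all integers in $(l^*,2l^*]$ are bad, so $l^*\le X$. In either case $F\le2X+l_0$. ∎

**Proof of Lemma 3.** Take $\gamma$ from Lemma 2, and choose $\rho\in(0,1/3)$ such that $p=(1-3\rho)(1+\gamma)>1$.

Suppose round $t$ is a jump, witnessed by $i$, $a$ and $b$. In a round $u>t$, the right side of (1) for this pair is at most $6\sqrt{8K(\log u)/t}$. Hence every round $u$ with
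$$t<u\le u_t:=\exp\big(t^{1-2\rho}/(288K)\big)$$
is an audit.

Let $t\ge2K$ and $2t\le2^l\le u_t$. At least $2^l/2$ of the first $2^l$ rounds are audits. If a non-target arm has $c$ pulls at time $2^l$, then each of these audits pulled an arm with at most $c$ earlier pulls. Thus $2^l/2\le K(c+1)$, which gives $c\ge2^l/(4K)$. This applies to the better arms, so $l$ is lost.

For $t$ above a constant $t_0$, there are at least $t^{1-3\rho}$ such integers $l$. Therefore $(\tau^*)^{1-3\rho}\le F+t_0$, and Lemma 2 gives $\mathbb E_\mu(\tau^*)^p<\infty$. Finally,
$$\mathbb E_{\mu,k}\big[(\tau^*/2^k)^p\big]\le k^22^{-k(p-1)}\,\mathbb E_\mu(\tau^*)^p,$$
which is summable in $k$. ∎

**Proof of Lemma 4.** Run Alice against a fictitious learner who cycles through arms $1,\dots,K-1$ forever. Let $Z_k$ be the post-attack average of the first $2^k$ rewards of arm $1$. Under $\mathbb P_{\nu,k}$, the first $t_k$ rounds have the same law as in this run, whatever the value of $\nu_K$.

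Take $\rho$ from Lemma 3. If $|Z_k-Z_{k-1}|>2^{-k\rho}$, then round $t_k$ is a jump, because $2^{k-1}\ge t_k/(8K)$ and $t_k\ge2^k$. Hence
$$\mathbb P\big(|Z_k-Z_{k-1}|>2^{-k\rho}\big)\le\mathbb P_{\mu,k}(\tau^*\ge2^k).$$
The right side is summable by Lemma 3. By the Borel–Cantelli lemma, $Z_k$ converges almost surely to a finite limit, so $\inf_kZ_k>-\infty$ almost surely. Choose $m$ with $\mathbb P(\inf_kZ_k\ge m+1)\ge1/2$. ∎

**Proof of Lemma 5.** For $h\ge0$, put
$$s_h=2^ht_k,\qquad m_h=m+1-3\sum_{0\le h'<h}s_{h'}^{-\rho}.$$
Take $k$ so large that $t_k>4K$, that $m_h\ge m$ for all $h$, and that $w(2s)\le s^{-\rho}$ for all $s\ge t_k$.

We show by induction that whenever $s_h\le T$, some arm $i<K$ satisfies
$$N_i(s_h)\ge s_h/(4K)\qquad\text{and}\qquad\hat\mu_i(s_h)\ge m_h.\tag{5}$$
Arm $1$ satisfies (5) for $h=0$.

Suppose arm $i$ satisfies (5), and write $s=s_h$. For $t\le2s$ we have $N_i(s)\ge t/(8K)$. Since no round in $(s,T]$ is a jump,
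$$\hat\mu_i(t)\ge m_h-s^{-\rho}\ge m\qquad\text{for }s\le t\le\min\{2s,T\}.\tag{6}$$

Now let $2s\le T$. If $N_i(2s)\ge2s/(4K)$, then arm $i$ satisfies (5) for $h+1$. Otherwise, Lemma 1 and (6) give a round $t\in(s,2s]$ and an arm $j$ with
$$N_j(t-1)\ge2s/(4K)>2,\qquad\hat\mu_j(t-1)\ge m_h-2s^{-\rho}\ge m.$$
The hypothesis on the target implies $j\ne K$. Round $2s$ is not a jump, so $\hat\mu_j(2s)\ge m_h-3s^{-\rho}=m_{h+1}$. Thus arm $j$ satisfies (5) for $h+1$.

Applying (6) to the largest $h$ with $s_h\le T$ proves the lemma. ∎

## C Details on the patient attack

**Proof of Lemma 6.** Fix a state $s$ that is deep and ripe at $j$. Let $Q$ be the law of Bob's coins and observations when Alice follows Algorithm 2 through round $2^s$ and uses state $s$ forever after. On $\{S_j=s\}$, this process agrees with the real one through round $2^j$. Hence
$$\mathbb E\big[W_j\mathbf 1\{S_j=s\}\big]\le\mathbb E_QW_j.$$

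Let $P$ be the corresponding law, without an attack, on the instance that has the true target distribution and non-target distributions $\mathcal N(-\ell_s,1)$. Since $s$ is deep, $\mathbb E_PW_j\le B(j+1)2^{-j}$.

Alice's state is a function of Bob's past observations, and it is at most $s$ through round $2^s$. Therefore
$$L=\frac{dQ}{dP}=\exp\Big(\sum_{t\le2^s}\big(h_t(r_t+\ell_s)-h_t^2/2\big)\Big),$$
where $h_t\in[0,\ell_s]$ is determined by the past and $I_t$, and $h_t=0$ on target pulls.

Put $V=2^s\ell_s^2$ and fix $\lambda>1$. Replacing each $h_t$ by $\lambda h_t$ in this formula gives a variable of $P$-mean $1$. It follows that $\mathbb E_PL^\lambda\le e^{\lambda(\lambda-1)V/2}$. Since $0\le W_j\le1$, Hölder's inequality gives
$$\mathbb E_QW_j\le e^{(\lambda-1)V/2}\big(B(j+1)2^{-j}\big)^{1-1/\lambda}.$$

For ripe $s\ge1$ we have $V\le j\ell_s^2/s$, and $\ell_s^2/s\to0$. For bounded $s$, $V$ is bounded. So $V=o(j)$ uniformly over the states ripe at $j$. Summing over these at most $j+1$ states gives $v_j\le2^{-j(1-1/\lambda)+o(j)}$. This holds for every $\lambda>1$, which proves the lemma. ∎

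**Proof of Lemma 7.** Let $E_j$ be the event that $|\hat\mu^0_{K,a}-\mu_K|\ge2^{-j/4}$ for some $a\in[2^{j-1},2^j]$. Then
$$\mathbb P(E_j)\le2^{j+1}\exp(-2^{j/2}/4).$$
Let $s_0$ be the smallest deep state, so that the deep states are exactly those with $s\ge s_0$. Take $j$ large.

Suppose $S_j$ is not deep. States never decrease, so $S_{j-1}<s_0$, and this state was ripe at $j-1$. It passed the check, since otherwise $S_j=j-1\ge s_0$. Passing the check in a state that is not deep implies $E_{j-1}$. This proves the first bound.

Now suppose Alice switches at the end of epoch $j$ from a deep state, which is necessarily ripe. The probability that this happens with $W_j>1/2$ is at most $2v_j$. Otherwise $N_K(2^j)\ge2^{j-1}$ and
$$\hat\mu_K(2^j)<1-\ell_{s_0}+2^{-j/4}\le\mu_K-2^{-j/4},$$
which implies $E_j$. The probability of a switch is therefore at most $\mathbb P(E_{j-1})+2v_j+\mathbb P(E_j)$, and Lemma 6 completes the proof. ∎
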